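\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{Sharp Conditions for the Efficiency of Weighted Likelihood Based on Half-space Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agostinelli, Basu, Bertagnolli and Kuchibhotla weight each likelihood score by a function of the difference between sample depth and model depth, divided by the power $\alpha$ of the model depth. They obtain asymptotic efficiency for $0<\alpha<3/4$. We find the exact condition for efficiency, for every $\alpha>0$. Let $M(t)$ be the integral of the norm of the score over the points of depth at most $t$. Under mild regularity, the estimator is efficient if $M(t)=o(t^{\kappa})$, where $\kappa=\max\{\alpha/2,\alpha-1/2\}$. The condition is also necessary when the scores of outlying points cannot cancel. Neither the weight function nor the model depth has to be differentiable. The hypotheses used in the earlier proof turn out to give efficiency for all $\alpha<7/6$. For the multivariate normal and Student models the exact range is $\alpha<3/2$. For the normal model in growing dimension $p$ and fixed $\alpha\in[1/2,1]$, equivalence with maximum likelihood is lost at $p=c(\alpha)\log n$, with an explicit constant. It is restored up to $p=o(n)$ by letting $\alpha$ decrease.
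\end{abstract}

\section{Introduction}

A Weighted Likelihood Estimating Equation (WLEE) limits the effect of outliers by multiplying each score by a weight in $[0,1]$. Early versions are due to \citet{green} and \citet{field}. \citet{markatou} built the weights from the Pearson residuals of \citet{lindsay}, which require a density estimate. \citet{biswas} and \citet{majumder} used distribution functions in place of densities. The attraction of these residual-based methods is that the weights tend to one at the model, so robustness need not cost any efficiency.

The half-space depth \citep{tukey,donoho} gives an affine invariant way to do the same in $\R^p$. \citet{ago18} proposed a residual based on the ratio of sample depth to model depth, and left its theory open. \citet{abbk}, hereafter ABBK, introduced an exponent $\alpha$ in the denominator, with $\alpha=1$ corresponding to the ratio. Their main result (their Theorems 1 and 2) is asymptotic normality with efficient variance for $0<\alpha<3/4$. We know of no stronger result for this estimator. The depth-trimmed and depth-weighted means of \citet{masse} and \citet{zuo} are of a different kind, since their weights do not tend to one.

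Our aim is to determine exactly when this WLEE is efficient. The answer depends on how much of the score is carried by points of small depth.

Section~\ref{sec:wlee} recalls the estimator and compares our results with those of ABBK. Section~\ref{sec:dpr} explains the size of the residuals. Section~\ref{sec:asy} contains the main theorems, and Section~\ref{sec:dim} treats a growing dimension. Examples are worked out in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes. The longer proofs are in Appendix~\ref{app}.

\section{Weighted Likelihood Estimating Equations}
\label{sec:wlee}

Let $X,X_1,\dots,X_n$ be independent with law $G$ on $\R^p$, and let $\hat G_n$ be the empirical law of $X_1,\dots,X_n$. The model $\{F_\theta:\theta\in\Theta\subset\R^q\}$ has densities $f_\theta$ with respect to a $\sigma$-finite measure and score $u(x;\theta)=\nabla_\theta\log f_\theta(x)$. Throughout, $G=F_{\theta_0}$. The half-space depth is
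\[
d(x;P)=\inf\{P(H): H\text{ is a closed half-space containing }x\},
\]
and we abbreviate
\[
D(x)=d(x;G),\qquad D_\theta(x)=d(x;F_\theta),\qquad D_n(x)=d(x;\hat G_n).
\]
For $\alpha>0$ and a weight function $w$, the Depth Pearson Residual and the WLEE of ABBK are
\begin{equation}\label{eq:wlee}
\tau_n(x;\theta)=\frac{D_n(x)-D_\theta(x)}{D_\theta(x)^\alpha},\qquad
\Psi_n^{(w)}(\theta):=\frac1n\sum_{i=1}^n w(\tau_n(X_i;\theta))\,u(X_i;\theta)=0 .
\end{equation}

ABBK take $w$ twice differentiable. Their assumptions (A2)--(A4) are moment and domination conditions on three derivatives of $\log f_\theta$ and two derivatives of $D_\theta$ with respect to $\theta$. Their assumption (A1) says that $D(X)$ has a density near zero, and their proof uses it in the stronger form
\begin{equation}\label{eq:linear}
\Pr(D(X)\le t)=O(t),\qquad t\downarrow0 .
\end{equation}
They also remark that $r$ moments of the score would raise the bound $3/4$ to $1-1/(2r)$. We go beyond this in three respects.
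\begin{enumerate}
\item \emph{A wider range under weaker hypotheses.} Under \eqref{eq:linear} and $r\ge2$ moments of the score, efficiency holds for $\alpha\le 3/2-1/r$, and this bound is optimal. In particular, finite Fisher information suffices for the ratio residual $\alpha=1$. With the further assumptions of ABBK, every $\alpha<7/6$ is allowed (Corollary~\ref{cor}). No derivative of $w$ or of $D_\theta$ is used.
\item \emph{An exact criterion.} We replace \eqref{eq:linear} by a condition that is sufficient and, when the outlying scores cannot cancel, necessary (Theorems~\ref{thm:exp}--\ref{thm:nec}). A replacement is needed, because \eqref{eq:linear} fails for the normal law in every dimension $p\ge2$ (Section~\ref{sec:ell}), while the mere existence of a density for $D(X)$ does not imply efficiency (Section~\ref{sec:ball}).
\item \emph{Growing dimension.} The abstract of ABBK announces that the dimension may diverge, but their proofs treat it as a constant. For the normal model we find the growth rate at which equivalence with maximum likelihood is first lost, and a choice of $\alpha$ that permits $p=o(n)$ (Theorem~\ref{thm:dim}).
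\end{enumerate}

\section{Depth Pearson Residuals on the Square-root Scale}
\label{sec:dpr}

Define
\[
\kappa=\kappa(\alpha)=\max\{\alpha/2,\ \alpha-1/2\}.
\]
If $\varepsilon=|\sqrt{D_n(x)}-\sqrt{D_\theta(x)}|$, then $|D_n-D_\theta|\le 2\varepsilon\sqrt{D_\theta}+\varepsilon^2$. Since $D_\theta\le1$, this gives $|\tau_n|\le 2\varepsilon D_\theta^{-\kappa}+(\varepsilon D_\theta^{-\kappa})^2$, and therefore
\begin{equation}\label{eq:root}
\min\{1,|\tau_n(x;\theta)|\}\le 3\min\Big\{1,\ \big|\sqrt{D_n(x)}-\sqrt{D_\theta(x)}\big|\,D_\theta(x)^{-\kappa}\Big\}.
\end{equation}

On the square-root scale, both sources of error have bounds that do not depend on $x$. The sampling error $\sqrt{D_n(x)}-\sqrt{D(x)}$ is at most of order $\sqrt{p/n}$ for every law and every point (Lemma~\ref{lem:depth}). The parameter error $\sqrt{D_\theta(x)}-\sqrt{D(x)}$ is bounded by a Hellinger distance, hence by a multiple of $\|\theta-\theta_0\|$ (Lemma~\ref{lem:model}). At $\theta=\theta_0$, therefore, a typical observation can lose much weight only if its depth is of order $n^{-1/(2\kappa)}$ or less. The score carried by such observations should be $o(n^{-1/2})$. This suggests the condition $M(t)=o(t^\kappa)$, where
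\[
M(t)=\E\big[\|u(X;\theta_0)\|\,\ind\{D(X)\le t\}\big].
\]
The set $\{D\le t\}$ is known in convex geometry as the wet part; see \citet{barany} and, for general measures, \citet{pafis}.

\begin{remark}[Related bounds on the sample depth]
An exact criterion for $\alpha\ge1$ requires a bound on the sampling error with no logarithmic factor. Relative deviation bounds that are uniform over half-spaces contain such a factor in general \citep{kontorovich}, and so do the sampling-and-discarding bounds of \citet{campi}. \citet{hayakawa} obtained a logarithm-free bound for the event $D_n(x)=0$. We give a self-contained proof of the bound we need. It uses the counting argument of \citet{clarkson} and \citet{matousek} and the sampling lemma of \citet{gartner}. We apply them to the maximum margin separator, whose stability was used to remove a logarithm by \citet{bousquet}.
\end{remark}

\section{Asymptotics}
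\label{sec:asy}

In this section $p$, $q$ and $\alpha$ are fixed. For $K>0$ let
\[
\mathcal V(K)=\{w:\R\to[0,1]\ :\ 1-w(t)\le Kt^2\text{ for all }t\}.
\]
By Taylor's formula, the class $\mathcal W(K_0,K_1)$ of ABBK is contained in $\mathcal V(K_1/2)$ if we set $w(t)=w(-1)$ for $t<-1$. Residuals below $-1$ occur only when $\alpha>1$. We call $w$ \emph{downweighting} if $\limsup_{t\to+\infty}w(t)<1$ and, in case $\alpha>1$, also $\limsup_{t\to-\infty}w(t)<1$.

Write $u_i=u(X_i;\theta_0)$ and $\bar u_n=n^{-1}\sum_i u_i$, and let
\[
U_\delta=\Big\{x:\ \sup_{\|\theta-\theta_0\|\le\delta}\big|\log(D_\theta(x)/D(x))\big|>1\Big\}.
\]
Our assumptions are the following.
\begin{enumerate}[label=\textbf{(C\arabic*)},ref=(C\arabic*)]
\item\label{c1} On an open ball $\Theta_0\subset\Theta$ centred at $\theta_0$, the set $\{f_\theta>0\}$ does not depend on $\theta$. For $x$ in this set, $\theta\mapsto\log f_\theta(x)$ is twice continuously differentiable, and $\sup_{\Theta_0}\|\nabla_\theta u(x;\theta)\|\le B(x)$ with $\E B(X)<\infty$. Further, $\E u_1=0$, and $I_0:=\E u_1u_1^\top=-\E\nabla_\theta u(X;\theta_0)$ is finite and positive definite. Finally, $D(X)>0$ almost surely, so that the residuals are defined.
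\item\label{c2} $M(t)=o(t^{\kappa})$ as $t\downarrow0$.
\item\label{c3} If $\alpha<1$, then $\E[\|u_1\|\ind\{X_1\in U_\delta\}]=o(\delta)$ as $\delta\downarrow0$.
\end{enumerate}

\begin{remark}[On the assumptions]\label{rem:ass}
Assumption \ref{c1} is a classical set of conditions for the maximum likelihood estimator (MLE). It follows from \eqref{eq:linear} and (A2)--(A4) of ABBK, together with the common support and the information identities on which their argument also relies.

The estimate in \ref{c3} is automatic when $M(t)=o(\sqrt t)$, by Lemma~\ref{lem:model}(iv). In particular it follows from \ref{c2} when $\alpha\ge1$. It also holds if $|\log(D_\theta(x)/D(x))|\le L(x)\|\theta-\theta_0\|$ with $\E[L(X_1)\|u_1\|]<\infty$, because then $U_\delta\subset\{L>1/\delta\}$.
\end{remark}

\begin{theorem}\label{thm:exp}
Let $\alpha>0$ and assume \ref{c1}--\ref{c3}. For every $K>0$ and every sequence $\eta_n\downarrow0$,
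\begin{equation}\label{eq:exp}
\sup_{w\in\mathcal V(K)}\ \sup_{\|\theta-\theta_0\|\le\eta_n}
\frac{\big\|\Psi_n^{(w)}(\theta)-\bar u_n+I_0(\theta-\theta_0)\big\|}{n^{-1/2}+\|\theta-\theta_0\|}=o_p(1).
\end{equation}
\end{theorem}

At $\theta=\theta_0$, this is part 1 of Theorem 1 of ABBK. Their parts 2 and 3 control two derivatives of $\Psi_n^{(w)}$ in order to linearize it. Here those derivatives need not exist, and \eqref{eq:exp} gives the linearization directly. Where measurability is in doubt, probabilities are outer probabilities.

\begin{theorem}\label{thm:norm}
Let $\alpha>0$ and assume \ref{c1}--\ref{c3}.
\begin{enumerate}
\item If $w\in\mathcal V(K)$ is continuous, there is a consistent sequence $\hat\theta_n$ that solves \eqref{eq:wlee} with probability tending to one.
\item Let $w_n\in\mathcal V(K)$ depend on the data in any way. Every consistent sequence with $\Psi_n^{(w_n)}(\hat\theta_n)=o_p(n^{-1/2})$ satisfies
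\[
\sqrt n(\hat\theta_n-\theta_0)=I_0^{-1}\sqrt n\,\bar u_n+o_p(1)\ \stackrel{d}{\to}\ N_q(0,I_0^{-1}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
For part 1, the map $\theta\mapsto\theta+I_0^{-1}\Psi_n^{(w)}(\theta)$ is continuous by Lemma~\ref{lem:model}(i). On the ball $\|\theta-\theta_0\|\le n^{-1/4}$ it equals $\theta_0+o_p(n^{-1/4})$ uniformly, by \eqref{eq:exp}. With probability tending to one it thus maps the ball into itself, and Brouwer's theorem gives a root.

For part 2, choose $\eta_n\downarrow0$ with $\Pr(\|\hat\theta_n-\theta_0\|\le\eta_n)\to1$. Then \eqref{eq:exp} gives $I_0(\hat\theta_n-\theta_0)=\bar u_n+o_p(n^{-1/2}+\|\hat\theta_n-\theta_0\|)$. This implies first $\hat\theta_n-\theta_0=O_p(n^{-1/2})$ and then the assertion.
\end{proof}

\begin{remark}[Weights used in practice]
The simulations of ABBK use piecewise linear weights. Their breakdown analysis sets the weight to zero when the residual exceeds the median residual by more than a constant $\xi>1$. Neither choice belongs to $\mathcal W(K_0,K_1)$. For $\alpha\le1$ the median residual is at least $-1$, so the truncation of any $w\in\mathcal V(K)$ belongs to $\mathcal V(\max\{K,(\xi-1)^{-2}\})$. Part 2 of Theorem~\ref{thm:norm} therefore covers both.
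\end{remark}

\begin{corollary}\label{cor}
Assume \ref{c1} and \eqref{eq:linear}. The conclusions of Theorems~\ref{thm:exp} and~\ref{thm:norm} hold in each of the following cases.
\begin{enumerate}
\item $\E\|u_1\|^r<\infty$ for some $r\in[2,\infty)$, and $0<\alpha\le3/2-1/r$.
\item The third derivatives of $\log f_\theta(X)$ are dominated on $\Theta_0$ by an integrable variable, $\E\|\nabla_\theta u(X;\theta_0)\|^2<\infty$, and $0<\alpha<7/6$.
\end{enumerate}
\end{corollary}

The two conditions in case 2 are part of (A2) and (A3) of ABBK.

\medskip
\begin{proof}[Proof of Corollary \ref{cor}]
In case 1, H\"older's inequality gives
\[
M(t)\le\big(\E[\|u_1\|^r\ind\{D(X_1)\le t\}]\big)^{1/r}\,O(t^{1-1/r})=o(t^{1-1/r}).
\]
Since $1-1/r\ge\max\{\kappa,1/2\}$, both \ref{c2} and \ref{c3} hold.

In case 2 it suffices to show that $\E\|u_1\|^r<\infty$ for all $r<3$. Fix a unit vector $v$ and put $\ell(h)=\log(f_{\theta_0+hv}/f_{\theta_0})(X_1)$. For small $h>0$,
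\[
h\,v^\top u_1\le\ell(h)+h^2W_2+h^3W_3,
\]
where $W_2,W_3\ge0$ do not depend on $h$, $\E W_2^2<\infty$ and $\E W_3<\infty$. For large $y$ take $z=3\log y$ and $h=3z/y$. If $v^\top u_1>y$, one of the three terms on the right exceeds $z$. As $\E e^{\ell(h)}=1$, Markov's inequality gives
\[
\Pr(v^\top u_1>y)\le e^{-z}+O(h^4/z^2)+O(h^3/z)=O(y^{-3}\log^2y),
\]
which is enough.
\end{proof}

For the converse we must exclude cancellation among the scores of outlying points. The next condition does so. It typically holds when the model contains a scale parameter.
\begin{enumerate}[label=\textbf{(C\arabic*)},ref=(C\arabic*),start=4]
\item\label{c4} There are $a\in\R^q$ and $t_0>0$ such that $a^\top u_1\ge\|u_1\|$ almost surely on $\{D(X_1)\le t_0\}$.
\end{enumerate}

\begin{theorem}\label{thm:nec}
Let $\alpha>0$ and assume \ref{c1}, \ref{c3} and \ref{c4}. Let $w\in\mathcal V(K)$ be any continuous downweighting function. There exists a sequence $\hat\theta_n$ with
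\begin{equation}\label{eq:eff}
\Psi_n^{(w)}(\hat\theta_n)=o_p(n^{-1/2})\quad\text{and}\quad\sqrt n(\hat\theta_n-\theta_0)\stackrel{d}{\to}N_q(0,I_0^{-1})
\end{equation}
if and only if $M(t)=o(t^{\kappa})$ as $t\downarrow0$.
\end{theorem}

We say that the WLEE is \emph{efficient} if \eqref{eq:eff} holds for some sequence. Under the assumptions of Theorem~\ref{thm:nec}, this property does not depend on the choice of $w$.

\section{Diverging Dimension}
\label{sec:dim}

Let now $F_\theta=N_p(\mu,\Sigma)$, with both $\mu$ and $\Sigma$ unknown and $p=p_n$. We compare parameters in the affine invariant distance
\[
\varrho(\theta,\theta')=\|\Sigma_0^{-1/2}(\mu-\mu')\|+\|\Sigma_0^{-1/2}(\Sigma-\Sigma')\Sigma_0^{-1/2}\|_F .
\]
We say that the WLEE is \emph{equivalent to the MLE} if some sequence $\hat\theta_n$ solves \eqref{eq:wlee} with probability tending to one and satisfies $\sqrt n\,\varrho(\hat\theta_n,\hat\theta_{\rm ML})=o_p(1)$. Put
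\[
\phi(y)=1-y+y\log y,\qquad 0\le y\le1 .
\]
This function decreases from $\phi(0)=1$ to $\phi(1)=0$.

\begin{theorem}\label{thm:dim}
Let $w\in\mathcal V(K)$ be continuous.
\begin{enumerate}
\item Fix $\alpha\in[1/2,1]$ and suppose that $\alpha p/(2\log n)\to y\in[0,1)$. If $\phi(y)>\alpha/2$, the WLEE is equivalent to the MLE. If $\phi(y)<\alpha/2$ and $w$ is downweighting, it is not.
\item Suppose that $p/\log n\to\infty$ and $p/n\to0$. If $\alpha=\alpha_n>0$ satisfies $\limsup_n\alpha_np/\log n<1$, the WLEE is equivalent to the MLE.
\end{enumerate}
\end{theorem}

\begin{remark}[The critical dimension]
In part 1 the transition occurs at $p=c(\alpha)\log n$, where $c(\alpha)=2\phi^{-1}(\alpha/2)/\alpha$. Numerically, $c(1/2)\approx1.53$, $c(3/4)\approx0.72$ and $c(1)\approx0.37$. The scale is logarithmic because an observation always has sample depth at least $1/n$, while its model depth is exponentially small in $p$.
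\end{remark}

\section{Examples}
\label{sec:ex}

In this section the dimension is fixed, and $w\in\mathcal V(K)$ is continuous and downweighting, for instance $w(t)=e^{-t^2}$.

\subsection{Normal and Student Models}
\label{sec:ell}

Let $\theta=(\mu,\Sigma)$ and $\Delta=\Delta(x;\theta)=(x-\mu)^\top\Sigma^{-1}(x-\mu)$. For the normal model, affine invariance and spherical symmetry give
\[
D_\theta(x)=\bar\Phi(\sqrt\Delta),\qquad\bar\Phi=1-\Phi .
\]
(The expression $(1-F_{\chi^2_p}(\Delta))/2$ used by ABBK agrees with this only for $p=1$.) For large $s$ we have $\bar\Phi(s)\asymp s^{-1}e^{-s^2/2}$ and $\Pr(\Delta\ge s^2)\asymp s^{p-2}e^{-s^2/2}$. Also $\|u\|\asymp\Delta$ for large $\Delta$. Hence
\[
\Pr(D(X)\le t)\asymp t\,(\log(1/t))^{(p-1)/2},\qquad M(t)\asymp t\,(\log(1/t))^{(p+1)/2}.
\]
Thus \eqref{eq:linear} fails for $p\ge2$, but \ref{c1} and \ref{c3} hold. The score in the direction that rescales $\Sigma$ is $\Delta-p$, which gives \ref{c4}.

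For the Student model with $\nu$ known degrees of freedom, $D\asymp\Delta^{-\nu/2}$ for large $\Delta$, and $\Pr(\Delta\ge s^2)\asymp s^{-\nu}$. The score is bounded, and its scale component $(\nu+p)\Delta/(\nu+\Delta)-p$ tends to $\nu>0$. So $M(t)\asymp t$, and \ref{c1}, \ref{c3} and \ref{c4} hold.

By Theorem~\ref{thm:nec}, in both models and in every dimension, \emph{the WLEE is efficient if and only if $\alpha<3/2$.}

\subsection{An Exponential Family on the Ball}
\label{sec:ball}

Let $f_\theta(x)\propto\exp(\theta\|x\|^2)$ on the open unit ball of $\R^p$, with $p\ge3$ and $\theta_0=0$. By spherical symmetry $D_\theta(x)=F_\theta\{z:z_1\ge\|x\|\}$. Hence $\partial_\theta D_\theta/D_\theta$ and $\partial_\theta^2D_\theta/D_\theta$ are bounded, locally uniformly in $\theta$, and so are the derivatives of $\log f_\theta$. Moreover $D(X)$ is a smooth function of $\|X\|$ with negative derivative, so it has a density. Thus (A1)--(A4) of ABBK hold as stated, and so do \ref{c1} and \ref{c3}.

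The volume of a spherical cap gives $D(x)\asymp(1-\|x\|)^{(p+1)/2}$. The score $\|x\|^2-p/(p+2)$ has a positive limit at the boundary. Therefore \ref{c4} holds and $M(t)\asymp t^{2/(p+1)}$. By Theorem~\ref{thm:nec}, \emph{the WLEE is efficient if and only if $\alpha<4/(p+1)$.}

For $p\ge5$ this excludes part of the interval $(0,3/4)$, and for $p\ge7$ it excludes $\alpha=1/2$. So Theorem 2 of ABBK needs a quantitative form of (A1), such as \eqref{eq:linear}.

\subsection{A Score with Finitely Many Moments}

Let $0<\gamma<1/2$ and $h(x)=(1-|x|)^{-\gamma}$. On $(-1,1)$ take $f_\theta\propto1+\theta h+\theta^2h^2$, with $\theta_0=0$. The second derivative of $s\mapsto\log(1+s+s^2)$ is bounded, so we may take $B$ to be a multiple of $h^2$. At $\theta=0$ we find $u=h-\E h$ and $\partial_\theta u=h^2-2\E h^2+(\E h)^2$, and \ref{c1} follows.

Here $D(x)=(1-|x|)/2$, so \eqref{eq:linear} holds and $M(t)\asymp t^{1-\gamma}$. Conditions \ref{c3} and \ref{c4} hold too. The WLEE is therefore efficient if and only if $\alpha<3/2-\gamma$. The score has $r$ moments whenever $\gamma<1/r$. Letting $\gamma\uparrow1/r$ shows that \emph{the bound $3/2-1/r$ in Corollary~\ref{cor} is optimal for every $r\ge2$.}

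\section{Conclusions}
\label{sec:concl}

The efficiency of weighted likelihood based on half-space depth is decided by comparing $M(t)$ with $t^{\kappa(\alpha)}$. The resulting range of exponents depends on the model. It is $(0,3/2)$ for the normal and Student families and $(0,4/(p+1))$ for a smooth family on the ball. In high dimension, an exponent of order $(\log n)/p$ preserves equivalence with the normal MLE.

All of these results concern the correctly specified model. They do not address the selection of a robust root or the bias under contamination. Without \ref{c4}, symmetry may give efficiency beyond \ref{c2}. Part 1 of Theorem~\ref{thm:dim} does not cover the critical case $\phi(y)=\alpha/2$ or the range $y\ge1$.

\appendix
\section{Proofs}
\label{app}

We begin with the sampling error of the depth. In Lemmas~\ref{lem:depth} and~\ref{lem:half} all constants are absolute.

\begin{lemma}[Sampling error of the root depth]\label{lem:depth}
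For every law $G$ on $\R^p$ and all $x\in\R^p$, $n\ge1$ and $s\ge0$,
\[
\Pr\Big(\sqrt n\,\big|\sqrt{D_n(x)}-\sqrt{D(x)}\big|>C\sqrt{p+s}\Big)\le e^{-s}.
\]
The same tail bound holds, conditionally on $X_i$, for
\[
\zeta_i:=\sqrt n\,\big|\sqrt{D_n(X_i)}-\sqrt{D(X_i)}\big|.
\]
In particular, $\E[\zeta_i^2\mid X_i]\le C'p$ and $\max_i\zeta_i^2=O_p(p+\log n)$.
\end{lemma}

We deduce it from a statement about finite point sets. Write $[m]=\{1,\dots,m\}$. A \emph{$\rho$-sample} of a finite set retains each element independently with probability $\rho$.

\begin{lemma}[Random halving]\label{lem:half}
Let $y_1,\dots,y_m\in\R^p$. For $A\subset[m]$ put $N(A)=\min_{v\ne0}\#\{i\in A:v^\top y_i\ge0\}$, and let $N=N([m])$. If $A$ is a $\frac12$-sample of $[m]$, then for all $s\ge0$,
\[
\Pr\big(2N(A)<N-C\sqrt{N(p+s)}\big)\le3e^{-s}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:half}]
Put $a=C\sqrt{N(p+s)}$, with $C$ large. We may assume $a<N$. Then $L:=N/p>C^2$. Put $\rho=1/(2L)$, so that $1-\rho\ge e^{-1/L}$, and let $R_\rho$ be a $\rho$-sample of $[m]$.

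Call $R\subset[m]$ \emph{feasible} if some $v$ satisfies $v^\top y_i\le-1$ for all $i\in R$. In that case let $v(R)$ be the unique such vector of least norm, and put
\[
T(R)=\{i\in[m]:v(R)^\top y_i>-1\}.
\]
Let $\mathcal T$ be the family of all sets $T(R)$. Each $T(R)$ contains $\{i:v(R)^\top y_i\ge0\}$, so $|T(R)|\ge N$; this is also true if $v(R)=0$. Conversely, the complement $R$ of a set $\{i:v^\top y_i\ge0\}$ is feasible, and $T(R)$ is contained in that set. Hence
\begin{equation}\label{eq:NA}
N(A)\ge\min_{T\in\mathcal T}|A\cap T| .
\end{equation}

By the Karush--Kuhn--Tucker conditions, $-v(R)$ is a nonnegative combination of the $y_i$, $i\in R$, whose constraints are active. By Carath\'eodory's theorem for cones, a set $J\subset R$ of at most $p$ indices suffices. We fix one such $J$ for each $R$ and call it the basis of $R$. The same multipliers certify that
\begin{equation}\label{eq:stable}
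J\subset R'\subset[m]\setminus T(R)\quad\Longrightarrow\quad R'\text{ is feasible and }T(R')=T(R).
\end{equation}

\smallskip\noindent\textbf{Counting.} Fix $T\in\mathcal T$. By \eqref{eq:stable}, the event that $R_\rho$ is feasible and $T(R_\rho)=T$ has probability at least $\rho^p(1-\rho)^{|T|}$. These events are disjoint, so
\begin{equation}\label{eq:count}
\sum_{T\in\mathcal T}(2L)^{-p}e^{-|T|/L}\le1 .
\end{equation}

\smallskip\noindent\textbf{Packing.} For real $k\in[p,N]$ let $\mathcal T_k=\{T\in\mathcal T:|T|\le N+k\}$. Fix $T\in\mathcal T_k$. All subsets of $[m]\setminus T$ are feasible. Let $R$ be an $r$-sample of $[m]\setminus T$, where $r=p/k$.

For $i\notin T$, the event $E_i=\{i\in T(R\setminus\{i\})\}$ is independent of $\{i\in R\}$. It contains the event $\{i\in T(R)\}$, because $T(R)\cap R=\emptyset$. If $E_i$ holds and $i\in R$, then $T(R\setminus\{i\})\ne T(R)$, so by \eqref{eq:stable} the index $i$ lies in the basis of $R$. Therefore
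\[
r\,\E|T(R)\setminus T|\le\sum_{i\notin T}\Pr(E_i,\ i\in R)\le p .
\]
So $|T(R)\setminus T|\le2k$ with probability at least $1/2$. Since $|T|-|T(R)|\le k$, we then have $|T(R)\triangle T|\le5k$.

Now let $R'$ be a $(\rho/r)$-sample of $R$, and note that $\rho/r=k/(2N)$. Given $R$, it contains the basis of $R$ with probability at least $(k/(2N))^p$, and then $T(R')=T(R)$. The law of $R'$ is that of $R_\rho$ conditioned on $R_\rho\cap T=\emptyset$. This last event has probability at least $e^{-|T|/L}\ge e^{-2p}$. Consequently
\[
\Pr\big(R_\rho\text{ is feasible},\ |T(R_\rho)\triangle T|\le5k\big)\ge\tfrac12e^{-2p}\Big(\frac k{2N}\Big)^p\ge\Big(\frac k{30N}\Big)^p .
\]
For sets $T$ at mutual Hamming distance more than $10k$, these events are disjoint. Any subfamily of $\mathcal T_k$ separated in this way thus has at most $(30N/k)^p$ members.

\smallskip\noindent\textbf{Sets of nearly minimal size.} Put $Z(T)=|T|-2|A\cap T|$, a sum over $T$ of independent random signs. Let $k_0=NL^{-1/4}\in[p,N]$. We claim that, for every $0<k\le N$, the family $\mathcal T_{k_0}$ is covered by at most $(30N/k)^{4p}$ Hamming balls of radius $10k$. For $k\ge k_0$ this follows from the packing bound. For $k<k_0$ it holds because \eqref{eq:count} gives $|\mathcal T_{k_0}|\le(2e^2L)^p$, while $L\le(N/k)^4$.

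The process $Z$ has sub-Gaussian increments for the metric $|T\triangle T'|^{1/2}$. In this metric $\mathcal T_{k_0}\cup\{\emptyset\}$ has diameter at most $2\sqrt N$ and covering numbers $\mathcal N(\epsilon)\le1+(300N/\epsilon^2)^{4p}$. The tail form of Dudley's inequality \citep[Theorem 8.1.6]{vershynin} gives, with probability at least $1-2e^{-s}$,
\[
\max_{T\in\mathcal T_{k_0}}Z(T)\le C_1\Big(\int_0^{2\sqrt N}\!\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+\sqrt{Ns}\Big)\le C_2\sqrt{N(p+s)}\le a .
\]
On this event $2|A\cap T|\ge N-a$ for all $T\in\mathcal T_{k_0}$.

\smallskip\noindent\textbf{The remaining sets.} Let $|T|=N+k$ with $k>k_0$. By Hoeffding's inequality,
\[
\Pr(2|A\cap T|<N-a)\le e^{-\lambda},\qquad\lambda=\frac{(k+a)^2}{2(N+k)} .
\]
If $k\le N$, then for large $C$,
\[
\lambda\ge\frac{k_0^2+a^2}{4N}=\frac{p\sqrt L+C^2(p+s)}4\ge s+p\log(2L)+2p .
\]
If $k>N$, we use $a\ge a^2/N\ge C^2s$ and $L>C^2$ to get, for large $C$,
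\[
\lambda\ge\frac a2+\frac k4\ge s+\frac kL\big(\log(2L)+2\big).
\]
In both cases $\lambda\ge s+p\log(2L)+|T|/L$. By \eqref{eq:count}, the probabilities sum to at most $e^{-s}$. Together with \eqref{eq:NA}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:depth}]
We may take $x=0$. For a fixed half-space $H\ni0$, Bernstein's inequality gives $\hat G_n(H)\le(\sqrt{G(H)}+\sqrt{s/n})^2$ with probability at least $1-e^{-s}$. Letting $G(H)\downarrow D(0)$ yields
\[
\Pr\big(\sqrt{D_n(0)}>\sqrt{D(0)}+\sqrt{s/n}\big)\le e^{-s}.
\]

For the lower tail, take a Poisson process on $\R^p\times(0,\infty)$ with intensity $G\otimes{\rm Leb}$, and put $n_j=2^jn$. Let $\Pi_j$ list the first coordinates of the points whose second coordinate is at most $n_j$. Let $N_j$ be the least number of points of $\Pi_j$ in a closed half-space containing $0$. By the Glivenko--Cantelli theorem for half-spaces, $N_j/n_j\to D(0)$ almost surely.

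Given $\Pi_{j+1}$, the list $\Pi_j$ is a $\frac12$-sample of it. By Lemma~\ref{lem:half}, with probability at least $1-3e^{-s-j}$,
\[
\sqrt{N_{j+1}}-\sqrt{2N_j}\le C\sqrt{p+s+j}.
\]
Divide by $\sqrt{n_{j+1}}$ and sum over $j\ge0$. With probability at least $1-5e^{-s}$,
\[
\sqrt{D(0)}-\sqrt{N_0/n}\le C_3\sqrt{(p+s)/n}.
\]
We can realize $\Pi_0$ as $X_1,\dots,X_\nu$, where $\nu$ is an independent Poisson variable of mean $n$. Then $\Pr(\nu\le n)\ge1/2$, and $N_0\le nD_n(0)$ when $\nu\le n$. So the last display holds with $D_n(0)$ in place of $N_0/n$, with probability at least $1-10e^{-s}$. Replacing $s$ by $s+3$ and enlarging the constant proves the first assertion.

For the second, note that $nD_n(X_i)=1+(n-1)D'(X_i)$, where $D'$ is the sample depth of the other observations. Hence $\zeta_i\le2+\sqrt{n-1}\,|\sqrt{D'(X_i)}-\sqrt{D(X_i)}|$, and the first assertion applies conditionally on $X_i$.
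\end{proof}

The next lemma replaces differentiability of the model depth. Its proof includes the standard verification of differentiability in quadratic mean.

\begin{lemma}[Perturbation of the model depth]\label{lem:model}
Assume \ref{c1} and let $\Lambda^2=\E B(X)/2$.
\begin{enumerate}[label=(\roman*)]
\item If $D(x)>0$, then $\theta\mapsto D_\theta(x)$ is positive and continuous on $\Theta_0$.
\item $|\sqrt{D_\theta(x)}-\sqrt{D(x)}|\le\Lambda\|\theta-\theta_0\|$ for all $x$ and all $\theta\in\Theta_0$.
\item As $\theta\to\theta_0$ and $t\to0$,
\[
\sup_{x:\,D(x)\le t}\big|\sqrt{D_\theta(x)}-\sqrt{D(x)}\big|=o(\|\theta-\theta_0\|).
\]
\item $U_\delta\subset\{D\le9\Lambda^2\delta^2\}$ for small $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:model}]
Continuity in (i) follows from $|D_\theta-D_{\theta'}|\le\int|f_\theta-f_{\theta'}|$ and Scheff\'e's lemma. For positivity, note that $G\ll F_\theta$, so $F_\theta(H_k)\to0$ implies $G(H_k)\to0$.

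Put $h=\theta-\theta_0$ and $z=\frac12\log(f_\theta/f_{\theta_0})(X)$. For every half-space $H$, the triangle inequality in $L^2(G)$ gives
\begin{equation}\label{eq:hell}
\big|\sqrt{F_\theta(H)}-\sqrt{G(H)}\big|^2\le\E\big[(e^z-1)^2\ind\{X\in H\}\big].
\end{equation}
Since $\E e^{2z}=1$, we have $\E(e^z-1)^2=-2\E z-2\E(e^z-1-z)\le-2\E z$. By Taylor's formula and \ref{c1}, the quantity $-2\E z$ is at most $\Lambda^2\|h\|^2$ and equals $\frac12h^\top I_0h+o(\|h\|^2)$. The first fact proves (ii). If $D(x)>9\Lambda^2\delta^2$ and $\|h\|\le\delta$, then (ii) gives $\sqrt{D_\theta(x)/D(x)}\in[2/3,4/3]$, which proves (iv).

For (iii), it suffices to consider sequences $h\to0$ with $h/\|h\|\to v$. Then $(e^z-1)/\|h\|\to v^\top u(X;\theta_0)/2$ pointwise. Fatou's lemma gives $\liminf\E(e^z-1-z)/\|h\|^2\ge v^\top I_0v/8$. Hence $\limsup\E(e^z-1)^2/\|h\|^2\le v^\top I_0v/4$, which is the second moment of the pointwise limit. The convergence therefore holds in $L^2$. So the right side of \eqref{eq:hell} is $o(\|h\|^2)$ whenever $G(H)\to0$. When $D(x)\le t$, only half-spaces with $G(H)\le t+o(1)$ matter in the infima defining $D(x)$ and $D_\theta(x)$, because $\sup_H|F_\theta(H)-G(H)|\to0$. This proves (iii).
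\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Constants may now depend on $K$, $\alpha$, $p$ and $\Lambda$. We may assume $\eta_n\ge n^{-1/2}$. By \ref{c1}, dominated convergence and the law of large numbers,
\begin{equation}\label{eq:mle}
\frac1n\sum_iu(X_i;\theta)=\bar u_n-I_0(\theta-\theta_0)+o_p(\|\theta-\theta_0\|)
\end{equation}
uniformly in $\|\theta-\theta_0\|\le\eta_n$. Also $\|u(X_i;\theta)\|\le\|u_i\|+\|\theta-\theta_0\|B(X_i)$. It therefore suffices to show that
\begin{equation}\label{eq:goal}
\frac1n\sum_i\big\{1-w(\tau_n(X_i;\theta))\big\}\Big(\frac{\|u_i\|}\delta+B(X_i)\Big)=o_p(1),
\end{equation}
uniformly in $w\in\mathcal V(K)$, $\delta\in[n^{-1/2},\eta_n]$ and $\|\theta-\theta_0\|\le\delta$.

\smallskip\noindent\textbf{An envelope for the weights.} Put $Y_i=D(X_i)^{-\kappa}$ and
\[
\omega_i=\min\{1,\zeta_i^2Y_i^2/n\},\qquad\chi_i(\delta)=\min\{1,\delta^2Y_i^2\}+\ind\{X_i\in U_\delta\}.
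\]
By Lemma~\ref{lem:model}(ii), $|\sqrt{D_n(X_i)}-\sqrt{D_\theta(X_i)}|\le\zeta_i/\sqrt n+\Lambda\delta$. If $X_i\notin U_\delta$, then $D_\theta(X_i)^{-\kappa}\le e^\kappa Y_i$. Since $1-w(t)\le\min\{1,Kt^2\}$, inequality \eqref{eq:root} gives
\begin{equation}\label{eq:env}
1-w(\tau_n(X_i;\theta))\le C\{\omega_i+\chi_i(\delta)\}.
\end{equation}
Lemma~\ref{lem:depth} gives $\E[\omega_i\mid X_i]\le C\chi_i(n^{-1/2})$. The function $\chi_i$ is nondecreasing and bounded by $2$. By Lemma~\ref{lem:model}(i), it tends to zero almost surely as $\delta\downarrow0$.

Next we show that
\begin{equation}\label{eq:g}
g(\delta):=\E[\|u_1\|\chi_1(\delta)]=o(\delta).
\end{equation}
The indicator contributes $o(\delta)$. This is \ref{c3} if $\alpha<1$, and it follows from \ref{c2} and Lemma~\ref{lem:model}(iv) if $\alpha\ge1$. For the other term, Fubini's theorem gives
\[
\E\big[\|u_1\|\min\{1,\delta^2Y_1^2\}\big]\le2\delta^2\int_0^{1/\delta}y\,M(y^{-1/\kappa})\,dy .
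\]
The integrand is locally bounded and tends to zero at infinity, by \ref{c2}. This proves \eqref{eq:g}.

\smallskip\noindent\textbf{Terms controlled by their means.} Insert \eqref{eq:env} into \eqref{eq:goal}. The terms containing $B$ are bounded by $Cn^{-1}\sum_i\{\omega_i+\chi_i(\eta_n)\}B(X_i)$, whose mean tends to zero by dominated convergence. The term containing $\omega_i\|u_i\|/\delta$ is bounded by $Cn^{-1/2}\sum_i\omega_i\|u_i\|$, whose mean is at most $C\sqrt n\,g(n^{-1/2})\to0$.

\smallskip\noindent\textbf{The remaining term.} Let $g_n(\delta)=n^{-1}\sum_i\|u_i\|\chi_i(\delta)$. Consider the points $\delta_j=2^jn^{-1/2}$, $j\ge0$, that do not exceed $2\eta_n$. By monotonicity,
\[
\sup_{n^{-1/2}\le\delta\le\eta_n}g_n(\delta)/\delta\le2\max_jg_n(\delta_j)/\delta_j .
\]
Each $g_n(\delta_j)$ has variance at most $\sigma_n^2/n$, where $\sigma_n^2=\E[\|u_1\|^2\chi_1(2\eta_n)^2]\to0$. Therefore
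\[
\E\max_j\frac{g_n(\delta_j)}{\delta_j}\le\sup_{\delta\le2\eta_n}\frac{g(\delta)}\delta+\sum_{j\ge0}2^{-j}\sigma_n\longrightarrow0 .
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Sufficiency is Theorem~\ref{thm:norm}. Conversely, assume \eqref{eq:eff} and put $v_i=1-w(\tau_n(X_i;\hat\theta_n))$.

\smallskip\noindent\textbf{The lost score is negligible.} For each fixed $t>0$, Lemmas~\ref{lem:depth} and~\ref{lem:model}(ii) give $\max\{v_i:D(X_i)>t\}=O_p(n^{-1}\log n)$. Splitting the sum at depth $t$ and letting $t\downarrow0$, we get $n^{-1}\sum_iv_iB(X_i)=o_p(1)$. Combine these two facts with \eqref{eq:mle} and \eqref{eq:eff} to obtain
\[
\sqrt n\,a^\top I_0(\hat\theta_n-\theta_0)=Z_n-S_n+o_p(1),
\]
where
\[
Z_n=\sqrt n\,a^\top\bar u_n,\qquad S_n=n^{-1/2}\sum_iv_i\,a^\top u_i\,\ind\{D(X_i)\le t_0\}\ge0 .
\]
Both $Z_n$ and $Z_n-S_n$ converge in law to $N(0,a^\top I_0a)$. So the nonnegative variable $\arctan Z_n-\arctan(Z_n-S_n)$ has mean tending to zero. As $Z_n$ is tight, this forces $S_n=o_p(1)$. By \ref{c4},
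\begin{equation}\label{eq:lost}
n^{-1/2}\sum_iv_i\|u_i\|\ind\{D(X_i)\le t_0\}=o_p(1).
\end{equation}

Choose $c,\tau_0>0$ such that $1-w(t)\ge c$ for $t\ge\tau_0$ and, if $\alpha>1$, also for $t\le-\tau_0$. Fix $\epsilon\in(0,1/6)$ with $\frac12(3\epsilon)^{-\kappa}\ge\tau_0$. Define
\[
t_n=\epsilon n^{-1/(2\kappa)},\quad A_n=\{t_n/4<D\le t_n\},\quad Q_n=n^{-1/2}\sum_i\|u_i\|\ind\{X_i\in A_n\}.
\]
The mean of $Q_n$ is $m_n=\sqrt n\,\{M(t_n)-M(t_n/4)\}$. Its variance is at most $\E[\|u_1\|^2\ind\{X_1\in A_n\}]\to0$. We show that $m_n\to0$.

\smallskip\noindent\textbf{The case $\alpha\le1$.} Always $D_n(X_i)\ge1/n$. So $D_{\hat\theta_n}(X_i)\le3t_n$ implies
\[
\tau_n(X_i;\hat\theta_n)\ge(1-3\epsilon)(3\epsilon)^{-\alpha}\ge\tau_0,
\]
and hence $v_i\ge c$. If $\alpha=1$, Lemma~\ref{lem:model}(iii) shows that $D_{\hat\theta_n}\le3t_n$ on all of $A_n$ with probability tending to one. If $\alpha<1$, the same inequality holds on $A_n\setminus U_{R/\sqrt n}$ whenever $\|\hat\theta_n-\theta_0\|\le R/\sqrt n$. For each fixed $R$, the points of $U_{R/\sqrt n}$ contribute $o_p(1)$ to $Q_n$, by \ref{c3}. In either case \eqref{eq:lost} gives $Q_n=o_p(1)$, and so $m_n\to0$.

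\smallskip\noindent\textbf{The case $\alpha>1$.} Now $nt_n\to\infty$. Let
\[
E_i=\big\{\sqrt{D_n(X_i)}\le\sqrt{D(X_i)}-2/\sqrt n\big\}.
\]
For $x\in A_n$, put $\lambda=nD(x)$ and choose a half-space $H\ni x$ with $G(H)\le D(x)+1/n$. Given $X_i=x$, we have $nD_n(x)\le1+W$, where $W$ is binomial with parameters $n-1$ and $G(H)$. The event $1+W\le\lambda-4\sqrt\lambda$ implies $E_i$. By the Berry--Esseen theorem, its probability tends to $\Phi(-4)$ uniformly in $x\in A_n$. Hence
\[
Q_n'=n^{-1/2}\sum_i\|u_i\|\ind\{X_i\in A_n\}\ind_{E_i}
\]
satisfies $\E Q_n'\ge\frac12\Phi(-4)\,m_n$ for large $n$. Also $\E(Q_n')^2\le\E Q_n^2=m_n^2+o(1)$.

By Lemma~\ref{lem:model}(iii), with probability tending to one we have $|\sqrt{D_{\hat\theta_n}}-\sqrt D|\le n^{-1/2}$ and $D_{\hat\theta_n}\le3t_n$ on $A_n$. If moreover $X_i\in A_n$ and $E_i$ holds, then
\[
-\tau_n(X_i;\hat\theta_n)\ge n^{-1/2}D_{\hat\theta_n}(X_i)^{1/2-\alpha}\ge(3\epsilon)^{-\kappa}\ge\tau_0 .
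\]
Thus \eqref{eq:lost} gives $Q_n'=o_p(1)$. If $m_n$ were bounded away from zero along a subsequence, the Paley--Zygmund inequality would contradict this. So $m_n\to0$.

\smallskip\noindent\textbf{Summing the shells.} For small $t$, choose $n$ with $t_{n+1}<t\le t_n$. Then $t_n\le2t$, and so
\[
M(t)-M(t/2)\le m_n/\sqrt n=o(t^\kappa).
\]
Apply this to $t,t/2,t/4,\dots$ and sum. Since $M(0+)=0$, we obtain $M(t)=o(t^\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
By affine equivariance we take $\mu_0=0$ and $\Sigma_0={\rm Id}$. We use the mean parameter $m=(\mu,S)$, where $S=\Sigma+\mu\mu^\top$, with the norm $\|m\|^2=\|\mu\|^2+\|S\|_F^2$. Let $\psi(x)=(x,xx^\top)$. The MLE is $\hat m=n^{-1}\sum_i\psi(X_i)$, and the score is an invertible linear image of $\psi(x)-m$. Writing $v_i=1-w(\tau_n(X_i;\theta))$, equation \eqref{eq:wlee} becomes
\begin{equation}\label{eq:fix}
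m=\hat m-\Gamma(m),\qquad\Gamma(m)=\frac1n\sum_iv_i\,(\psi(X_i)-m).
\end{equation}

Let $\mathcal B_n=\{m:\|m-\hat m\|\le n^{-1/2}\}$. Since $p=o(n)$, the sample mean and covariance are consistent in Euclidean and operator norm. Hence $\|\mu\|+\|\Sigma-{\rm Id}\|_{\rm op}=o_p(1)$ uniformly on $\mathcal B_n$, and $\varrho(\theta,\hat\theta_{\rm ML})=o_p(n^{-1/2})$ is equivalent to $\|m-\hat m\|=o_p(n^{-1/2})$. By Brouwer's theorem applied to \eqref{eq:fix}, equivalence with the MLE holds if
\begin{equation}\label{eq:Gamma}
\sup_{\mathcal B_n}\|\Gamma\|=o_p(n^{-1/2}).
\end{equation}
It fails if $\inf_{\mathcal B_n}\|\Gamma\|>n^{-1/2}$ with probability tending to one. All bounds on random quantities below hold with probability tending to one, uniformly in $i$ and in $m\in\mathcal B_n$.

\smallskip\noindent\textbf{Part 1: the weights.} Put $b=1/\alpha$, so that $p/2=(by+o(1))\log n$. Let $\ell_n$ denote a fixed power of $\log n$, which may change from line to line. We have $\|X_i\|^2\le\ell_n$, $\|m-(0,{\rm Id})\|\le\ell_n/\sqrt n$ and, by Lemma~\ref{lem:depth}, $\zeta_i\le\ell_n$. It follows that $|\sqrt{\Delta(X_i;\theta)}-\|X_i\||\le\ell_n/\sqrt n$. The bound $|(\log\bar\Phi)'(s)|\le1+s$, valid for $s\ge0$, now gives
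\[
\Big|\log\frac{D_\theta(X_i)}{D(X_i)}\Big|\le\frac{\ell_n}{\sqrt n},\qquad D(X_i)\ge\frac{e^{-\|X_i\|^2/2}}{\ell_n}.
\]
With $V_i=n^{-b}/D(X_i)$, we deduce
\begin{align*}
\tau_n(X_i;\theta)^2&\le\ell_n\big\{n^{-1}D(X_i)^{1-2\alpha}+n^{-2}D(X_i)^{-2\alpha}\big\}\\
&=\ell_n\big\{V_i^{2\alpha-1}(n^{-b/2})^{2-2\alpha}+V_i^{2\alpha}\big\}.
\end{align*}
Let $\epsilon_n=n^{-b/2}$ if $\alpha<1$, and $\epsilon_n=0$ if $\alpha=1$. In both cases $\ell_n\epsilon_n=o(n^{-1/2})$. The first term in the last braces is a weighted geometric mean, so it is at most $V_i+\epsilon_n$. Since $2\alpha\ge1$, we conclude that
\begin{equation}\label{eq:vi}
v_i\le\ell_n\big(\min\{1,n^{-b}e^{\|X_i\|^2/2}\}+\epsilon_n\big).
\end{equation}

\smallskip\noindent\textbf{Part 1: equivalence.} For $0<\gamma<1$,
\[
\E\min\{1,n^{-b}e^{\|X\|^2/2}\}\le n^{-b\gamma}(1-\gamma)^{-p/2}=n^{-b\{\gamma+y\log(1-\gamma)\}+o(1)} .
\]
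The supremum of $\gamma+y\log(1-\gamma)$ over $\gamma$ is $\phi(y)$. If $b\phi(y)>1/2$, the expectation is therefore $O(n^{-1/2-\eta})$ for some $\eta>0$. As $\|\psi(X_i)-m\|\le\ell_n$, inequality \eqref{eq:vi} and Markov's inequality give \eqref{eq:Gamma}.

\smallskip\noindent\textbf{Part 1: failure.} Suppose that $b\phi(y)<1/2$. Then $0<y<1$, so $\phi(y)<1-y$. Choose $b'>b$ so close to $b$ that
\[
\beta:=b'\phi(by/b')<\min\{1/2,\ b(1-y)\}.
\]
The matrix component of $\Gamma(m)$ has trace $n^{-1}\sum_iv_i(\|X_i\|^2-\operatorname{tr}S)$, and $|\operatorname{tr}S-p|\le1$. A negative term requires $\|X_i\|^2\le p+1$. By \eqref{eq:vi}, the negative terms contribute at most $n^{-b(1-y)+o(1)}+\ell_n\epsilon_n$ in absolute value.

Now consider the observations with $\|X_i\|^2\ge2b'\log n$. Since $\bar\Phi(s)\le\frac12e^{-s^2/2}$, they satisfy $D_\theta(X_i)\le n^{-b'}$. Hence
\[
\tau_n(X_i;\theta)\ge(n^{-1}-n^{-b'})\,n^{\alpha b'}\to\infty .
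\]
For these observations $v_i$ is bounded below by a positive constant, and $\|X_i\|^2-\operatorname{tr}S\ge1$. Cram\'er's theorem states that $\log\Pr(\chi^2_p\ge\lambda p)=-\frac p2(\lambda-1-\log\lambda)+o(p)$ for $\lambda>1$. It gives $\Pr(\|X\|^2\ge2b'\log n)=n^{-\beta+o(1)}$. The number of such observations is binomial with diverging mean, so it is $n^{1-\beta+o(1)}$.

The trace is therefore at least $n^{-\beta+o(1)}$. Thus $\|\Gamma(m)\|\ge p^{-1/2}n^{-\beta+o(1)}>n^{-1/2}$ throughout $\mathcal B_n$, and equivalence fails.

\smallskip\noindent\textbf{Part 2.} By Bernstein's inequality and a union bound,
\[
\max_i\big|\|X_i\|^2-p\big|+\max_{i\ne j}|X_i^\top X_j|=O_p(\sqrt{p\log n})=o_p(p).
\]
So the half-space $\{z:X_i^\top z\ge\|X_i\|^2\}$ contains no other observation, and $D_n(X_i)=1/n$. Moreover $D_\theta(X_i)=\exp\{-(1+o(1))p/2\}<1/n$. The assumption on $\alpha_n$ gives
\[
0\le\tau_n(X_i;\theta)\le n^{-1}\exp\{(1+o(1))\alpha_np/2\}\le n^{-1/2},
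\]
and so $v_i\le K/n$. The vector component of $\Gamma(m)$ then has norm $O(\sqrt p/n)$. The matrix component has operator norm $O(1/n)$, because $\sum_iv_iX_iX_i^\top\preceq(K/n)\sum_iX_iX_i^\top$. Its Frobenius norm is thus $O(\sqrt p/n)$ as well. Since $p=o(n)$, this proves \eqref{eq:Gamma}.
\end{proof}

\end{document}
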